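\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Quantum Advantage on Entropic Security for Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a classical protocol for equality on $n$ bits, in the simultaneous message passing (SMP) model with no randomness shared between the players, can conceal every attribute of an input that leaves $k$ bits of min-entropy. For fixed error $\epsilon>0$ and statistical distance $\delta>0$ with $\epsilon+2\delta<1/2$, the least such $k$ is $n/2+O(1)$, although only $\Theta(\sqrt n)$ bits of information have to be leaked. The lower bound persists if one player is quantum. With two quantum players $k=O(\log n)$ suffices, and the noiseless coherent-state fingerprinting protocol achieves this with a random code. The classical threshold extends to every finite function, total or partial: up to an additive constant in $k$, it is always optimal to send independent universal hashes of the inputs. For equality with fixed error and $k\le n/2$, we show that the least classical leakage about such attributes is $\Theta(n/(k+\sqrt n))$ bits, and we find its leading constant for $k=o(n)$ in the limit of small error.
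\end{abstract}

\section{Introduction}

In the simultaneous message passing (SMP) model, Alice holds $x$, Bob holds $y$, and a referee must output $f(x,y)$ after receiving one message from each of them. The two players have no common randomness or entanglement. For the equality function $EQ_n$ on $n$ bits with constant error, classical messages need length $\Theta(\sqrt n)$~\cite{Amb96,NS96,BK97}, while quantum fingerprints have length $O(\log n)$~\cite{BCWW01}. The same gap holds for the information that the referee gains about the inputs~\cite{CSWY01}. Arrazola and Touchette~\cite{AT16} gave a finite-length classical bound on this information leakage, which serves as a benchmark for optical protocols~\cite{LL18,Kam26}.

Information leakage counts the bits that the referee learns, but does not say what they are about. Suppose that $x$ is a long record with one sensitive field. A leak of $\sqrt n$ bits may be the value of a random hash function, which says almost nothing about that field, or it may contain the field itself. We therefore ask whether the leaked bits can be made useless. Precisely, for which $k$ can a protocol conceal every attribute of an input, provided that the input keeps $k$ bits of min-entropy once the attribute is known?

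For a single randomized map, this requirement is known as entropic security~\cite{CMR98,RW02,DS05,Des09}. If all three parties share a random hash function, the leftover hash lemma~\cite{ILL89} solves the problem for equality with $k$ independent of $n$. In the SMP model the referee must instead compare two fingerprints that were randomized independently. Such fingerprints have been built from computational assumptions~\cite{ABMRS13,MR15}, but we know of no information-theoretic treatment. The closest quantum work is that of Gavinsky and Ito~\cite{GI13}, whose fingerprints have small accessible information about a uniform input. The classical SMP bound that they compare with is again $\Omega(\sqrt n)$.

One might expect the classical answer to be $k\approx\sqrt n$. In this work we show that, for small constant error and security parameters, it is $n/2+O(1)$. The lower bound applies to messages of any length, and to protocols in which one player is quantum. It extends to a characterization for all functions, by conditions of the same form as those for Slepian--Wolf coding~\cite{SW73}. We then determine how much must be leaked about attributes for $k\le n/2$, a range that starts from the quantity of Ref.~\cite{AT16} at $k=0$. Finally, we show that two quantum players need only $k=O(\log n)$. The quantum advantage for this task is thus logarithmic against linear.

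\paragraph{Organization} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:def} defines attribute leakage and entropic security. Section~\ref{sec:main} states the classical results and the lemmata behind them. Section~\ref{sec:quantum} treats quantum fingerprinting. Proofs not given in these sections are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

All sets and dimensions are finite, and logarithms are in base $2$. We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|P-P'\|$ for the statistical (trace) distance, normalized to lie in $[0,1]$. For an integer $k\ge0$, a \emph{$k$-source} is a distribution with no probability above $2^{-k}$. Every $k$-source is a mixture of uniform distributions on sets of size $2^k$.

\subsection{Protocols}

Let $f$ be a function, possibly partial, from $X\times Y$ to $Z$. We view it as a matrix with rows $x$ and columns $y$, and also write $X,Y$ for random inputs. In a protocol $\Pi$, Alice's message $M_A$ has distribution $P_x$, Bob's message $M_B$ independently has distribution $Q_y$, and the referee applies a randomized map to the pair. Randomness shared between one player and the referee is counted as part of that player's message. The protocol has error $\epsilon$ if it outputs $f(x,y)$ with probability at least $1-\epsilon$ whenever this value is defined.

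For a distribution $\nu$ we put $P_\nu=\sum_x\nu(x)P_x$, and we write $P_S$ when $\nu$ is uniform on $S$. The same notation applies to $Q$.

\subsection{Quantum Messages}

For a quantum player, $P_x$ or $Q_y$ is a density operator, and the referee measures the two messages jointly. No entanglement is shared. A protocol is \emph{classical} if both players are.

\section{Attribute Leakage in the SMP Model}\label{sec:def}

\subsection{Definition of Attribute Leakage}

An attribute is a random variable $W$ jointly distributed with the inputs. The messages depend on $W$ only through the inputs.

\begin{definition}
The attribute leakage of $\Pi$ at level $k$ is
\begin{align}
IL_k(\Pi)=\sup I(W;M_AM_B),
\end{align}
the supremum being over distributions of $(W,X,Y)$ such that, given any value of $W$, the inputs are independent $k$-sources. We let $IL_k(f,\epsilon)$ be the infimum of $IL_k(\Pi)$ over classical protocols for $f$ with error $\epsilon$.
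\end{definition}

Conditional independence excludes attributes such as the truth of $x=y$, which the referee is meant to learn. The quantity $IL_k$ is nonincreasing in $k$. Taking $W=XY$ and using data processing shows that $IL_0$ is the information leakage $IL$ of Ref.~\cite{AT16}, namely the maximum of $I(XY;M_AM_B)$ over all priors.

\begin{definition}
A protocol is $(k_A,k_B,\delta)$-secure if there are distributions $\bar P,\bar Q$ (states, for quantum players) such that $\|P_\nu-\bar P\|\le\delta$ for every $k_A$-source $\nu$, and $\|Q_\nu-\bar Q\|\le\delta$ for every $k_B$-source $\nu$. When $k_A=k_B=k$ we call it $(k,\delta)$-secure.
\end{definition}

This is the indistinguishability form of entropic security. Dodis and Smith~\cite{DS05} show that for classical messages it is equivalent, up to small changes of the parameters, to the message being of little help in predicting any function of a high-entropy input.

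\subsection{Alternate Characterization of Attribute Leakage}

Define
\begin{align}
C_k(P)=\min_{\bar P}\ \max_{k\text{-sources }\nu}D(P_\nu\|\bar P),
\end{align}
and likewise $C_k(Q)$. Part (a) of the next lemma extends the identity between information leakage and information complexity in Ref.~\cite{AT16}.

\begin{lemma}\label{lem:radius}
For any classical or quantum protocol $\Pi$:
\begin{enumerate}
\item[(a)] $IL_k(\Pi)=C_k(P)+C_k(Q)$;
\item[(b)] $\Pi$ is $(k,\sqrt{IL_k(\Pi)/2})$-secure;
\item[(c)] if $\bar P$ attains $C_k(P)$, then $D(P_x\|\bar P)>k+C_k(P)$ for fewer than $2^k$ inputs $x$, and similarly for $Q$.
\end{enumerate}
\end{lemma}

Our classical protocols are analyzed with the standard collision estimate behind the leftover hash lemma~\cite{ILL89}.

\begin{lemma}\label{lem:hash}
Let $P_x$ be the distribution of $(u,h_u(x))$, where $u$ is uniform and $h_u$ maps into a set of size $N$. Suppose that $\Pr_u[h_u(x)=h_u(x')]\le\lambda/N$ whenever $x\ne x'$. Then, with $U$ the uniform distribution, every $k$-source satisfies $D(P_\nu\|U)\le\log(\lambda+N2^{-k})$.
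\end{lemma}

When $N=2^a$ and $\lambda=1$, we call this message an \emph{$a$-bit universal hash} of $x$.

\section{Classical Bounds}\label{sec:main}

Our first result locates the threshold for equality.

\begin{theorem}\label{thm:eq}
Let $0<\epsilon<1/2$.
\begin{enumerate}
\item[(a)] Let $k_A,k_B\ge1$ and $\epsilon+2\delta<1/2$. If a $(k_A,k_B,\delta)$-secure protocol with at least one classical player computes $EQ_n$ with error $\epsilon$, then
\begin{align*}
k_A+k_B>n.
\end{align*}
In particular, $IL_k(EQ_n,\epsilon)\ge\frac12(\frac12-\epsilon)^2$ for $1\le k\le n/2$.
\item[(b)] For every $k\le n$, it holds that $IL_k(EQ_n,\epsilon)\le(18/\epsilon)\,2^{n/2-k}$.
\end{enumerate}
\end{theorem}

For instance, take $\epsilon=0.01$, $\delta=0.24$ and $n$ even. Every classical protocol then has a uniform one-bit attribute that leaves $n/2$ bits of min-entropy and can be guessed from a single message with probability above $0.62$.

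For a general function, the threshold is governed by the following notion.

\begin{definition}
The function $f$ is $(s,t)$-sparse if there are a set $X_0$ of at most $s$ rows, a set $Y_0$ of at most $t$ columns, and a set $E\subseteq X\times Y$, such that:
\begin{enumerate}
\item[(i)] $E$ has at most $s$ entries in each column, at most $t$ in each row, and at most $st$ in total;
\item[(ii)] the defined entries of $f$ outside $E$ are constant on each row of $X_0$, constant on each column of $Y_0$, and constant on $(X\setminus X_0)\times(Y\setminus Y_0)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:all}
Let $f$ be any total or partial function.
\begin{enumerate}
\item[(a)] Let $\epsilon+2\delta<1/2$. If a $(k_A,k_B,\delta)$-secure protocol with at least one classical player computes $f$ with error $\epsilon$, then $f$ is $(5\cdot2^{k_A},5\cdot2^{k_B})$-sparse.
\item[(b)] Let $f$ be $(s,t)$-sparse with $s,t\ge1$, and let $0<\eta<1$. Then $f$ can be computed with error $\eta$ from independent universal hashes of $a=\lceil\log(5s/\eta)\rceil$ and $b=\lceil\log(5t/\eta)\rceil$ bits. This protocol is $(a+c,b+c,2^{-c/2})$-secure for every integer $c\ge0$.
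\end{enumerate}
\end{theorem}

Thus any protocol as in (a) can be replaced by hashing, and both its error and its security parameter can be lowered to any $\eta\le1/2$, by adding $O(\log(1/\eta))$ to $k_A$ and $k_B$.

As an example, consider deciding whether two $n$-bit strings are within Hamming distance $w<n/2$, and let $V$ be the volume of a ball of radius $w$. This function is $(s,s)$-sparse for $s=\sqrt{2^nV}$. Conversely, each output value forms a regular bipartite graph of degree at least $V$, so $(s,s)$-sparsity forces $(2^n-2s)V\le s^2$, and hence $s\ge\sqrt{2^nV}/4$. For fixed positive $\epsilon,\delta$ with $\epsilon+2\delta<1/2$, the classical threshold is therefore $k=\frac12(n+\log V)+O(1)$.

Our third result describes equality below its threshold. Write
\begin{align}
\Lambda_k(z)=\sqrt{k^2+4z}-k .
\end{align}

\begin{theorem}\label{thm:profile}
\begin{enumerate}
\item[(a)] For fixed $\epsilon\in(0,1/2)$, uniformly in $0\le k\le n/2$,
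\begin{align*}
IL_k(EQ_n,\epsilon)=\Theta\Big(\frac{n}{k+\sqrt n}\Big).
\end{align*}
\item[(b)] For every $\theta>0$ there is $\epsilon_0>0$ such that, for any fixed $\epsilon\in(0,\epsilon_0)$, any $k=o(n)$ and all large $n$,
\begin{align*}
1-\theta\le\frac{IL_k(EQ_n,\epsilon)}{\Lambda_k(n\log(1/\epsilon))}\le1+\theta .
\end{align*}
\item[(c)] For fixed $\epsilon\in(0,1/2)$ and $k\le0.99n$, every classical protocol for $EQ_n$ with error $\epsilon$ satisfies $(IL(\Pi)+1)(IL_k(\Pi)+1)=\Omega(n)$.
\end{enumerate}
\end{theorem}

By (c), the two kinds of privacy conflict classically. A protocol with leakage $O(\sqrt n)$ reveals $\Omega(\sqrt n)$ bits about an attribute that leaves $\lfloor0.99n\rfloor$ bits of min-entropy. A protocol that reveals $O(1)$ bits about all such attributes has leakage $\Omega(n)$.

\subsection{Sketch of Proof}

Say informally that a classical message $m$ of Alice fits $y$ if the referee is likely to accept $m$ together with Bob's message on $y$. For equality, a message produced from a set of $2^{k_A}$ inputs fits some member of that set. By security, so does a message drawn from $\bar P$. Splitting the inputs into such sets, we find that a typical $m$ fits about $2^{n-k_A}$ inputs or more. If there are $2^{k_B}$ of these, then $m$ distinguishes a $k_B$-source of Bob from $\bar Q$, which is not allowed. For general functions, a greedy procedure replaces the splitting. The matching protocols use random binning, as in Slepian--Wolf coding.

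The lower bounds of Theorem~\ref{thm:profile} use the repeated sampling and chain rule argument of Bottesch, Gavinsky and Klauck~\cite{BGK15}. We truncate Alice's message and let the list of samples be the attribute. The upper bound is a row-and-column protocol in the style of Refs.~\cite{Amb96,BK97}, using random linear combinations and the rank-metric codes of Delsarte and Gabidulin~\cite{Del78,Gab85}.

\subsection{Statement of Lemmata}

For $F\subseteq X\times Y$, a row $x$ is a \emph{neighbour} of a set $T$ of columns if $(x,y)\in F$ for some $y\in T$.

\begin{lemma}\label{lem:key}
Let a $(k_A,k_B,\delta)$-secure protocol, in which Alice is classical, compute $f$ with error $\epsilon$. Let $Z'\subseteq Z$. Suppose that there are $2^{k_B}$ disjoint sets of columns, each having at least $2^{k_A}$ neighbours in $f^{-1}(Z')$. Then on $\bar P\otimes\bar Q$ the referee outputs an element of $Z'$ with probability at least $1-\epsilon-2\delta$.
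\end{lemma}

\begin{lemma}\label{lem:greedy}
Let $K,L$ be positive integers. Suppose that $F\subseteq X\times Y$ has fewer than $K$ entries in each column and fewer than $L$ in each row, and that $|F|\ge5KL$. Then there are $L$ disjoint sets of columns, each having at least $K$ neighbours.
\end{lemma}

These lemmata give Theorem~\ref{thm:all}(a), as shown in Appendix~\ref{app:all}. For equality we need only the first.

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
(a) Suppose that $k_A+k_B\le n$. There are then $2^{k_B}$ disjoint sets of $2^{k_A}$ strings, so by Lemma~\ref{lem:key} the referee accepts $\bar P\otimes\bar Q$ with probability at least $1-\epsilon-2\delta>1/2$. Since $2^{k_A}+2^{k_B}\le2^n$, there are also disjoint sets $S,T$ of sizes $2^{k_A},2^{k_B}$. The referee accepts $P_S\otimes Q_T$ with probability at most $\epsilon$, and hence $\bar P\otimes\bar Q$ with probability at most $\epsilon+2\delta<1/2$. This is a contradiction. The bound on $IL_k$ follows from Lemma~\ref{lem:radius}(b).

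(b) The players send independent $a$-bit universal hashes, where $a=\lceil n/2+\log(3/\epsilon)\rceil$. The referee accepts if some string is consistent with both. This always happens if $x=y$, and otherwise has probability at most $2\cdot2^{-a}+2^{n-2a}\le\epsilon$. By Lemmata~\ref{lem:radius} and~\ref{lem:hash}, $IL_k\le2\log(1+2^{a-k})\le(18/\epsilon)2^{n/2-k}$.
\end{proof}

The next two lemmata are finite-length forms of Theorem~\ref{thm:profile}.

\begin{lemma}\label{lem:sample}
Let a classical protocol compute $EQ_n$ with error $\epsilon$, and let $k,k'\le n-2$. Let $\gamma\in(0,1)$ satisfy $\epsilon':=\epsilon/\gamma+1/n<1/2$. Put $d=(1-2\epsilon')\log\frac{1-\epsilon'}{\epsilon'}$ and $c=1+d+\log(1/\gamma)$. Then
\begin{align*}
\big(C_k(Q)+c\big)\big(k'+C_{k'}(P)+c\big)\ \ge\ N:=(1-\gamma)\Big(1-\frac1n\Big)\,d\,(n-k-2\log n-1).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:rank}
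For $0<\epsilon<1/2$, $k\le n$ and $r=\lceil\log(2/\epsilon)\rceil$, it holds that $IL_k(EQ_n,\epsilon)\le\Lambda_k(nr)+2r+2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $n$ be large. For (c), apply Lemma~\ref{lem:sample} with $k'=0$ and a fixed $\gamma\in(2\epsilon,1)$, so that $N=\Omega(n)$ and $c=O(1)$.

For (a) and (b), take $k'=k$ and name the players so that $C_k(Q)\le C_k(P)$. Put $u=IL_k(\Pi)/2+c$. Then $C_k(Q)+c\le u$ and $(C_k(Q)+c)(C_k(P)+c)\le u^2$. Hence $u(k+u)\ge N$, that is,
\begin{align}\label{eq:lower}
IL_k(\Pi)\ge\Lambda_k(N)-2c .
\end{align}

With $\gamma$ as above, both $\Lambda_k(N)$ and $\Lambda_k(nr)$ are $\Theta(n/(k+\sqrt n))$. The term $2c$ can be absorbed because $IL_k(\Pi)=\Omega(1)$ for $k\le n/2$, by Theorem~\ref{thm:eq}(a) and monotonicity in $k$. Together with Lemma~\ref{lem:rank}, this proves (a).

For (b), assume $\theta<1$ and take $\gamma=\theta/6$. If $\epsilon$ is small enough, then $r\le(1+\theta/2)\log(1/\epsilon)$, and $N\ge(1-\theta/2)n\log(1/\epsilon)$ for large $n$. The function $\Lambda_k$ is concave and vanishes at $0$, so these factors can be taken outside it. As $k=o(n)$, we have $\Lambda_k(n\log(1/\epsilon))\to\infty$, and the additive terms in~\eqref{eq:lower} and Lemma~\ref{lem:rank} are negligible.
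\end{proof}

\section{Connection with Quantum Fingerprinting}\label{sec:quantum}

The proof of Lemma~\ref{lem:key} tests one message against many inputs of Bob. As Gavinsky and Ito~\cite{GI13} observe in their setting, this cannot in general be done with a quantum message. We now show that the conclusion fails as well.

In the protocol of Arrazola and L\"utkenhaus~\cite{AL14}, a player encodes the input as a word $\sigma\in\{\pm1\}^m$ and sends $m$ coherent states of amplitudes $\sigma_i\sqrt{\mu/m}$, where $\mu$ is the mean photon number. Without noise, the referee always accepts equal words, and accepts words at relative distance $\Delta$ with probability $e^{-2\mu\Delta}$. Each pulse lies in a two-dimensional space~\cite{LL18}, so the message can be written as
\begin{align}
|\psi_\sigma\rangle=\bigotimes_{i=1}^m\big(\sqrt{1-p}\,|0\rangle+\sigma_i\sqrt p\,|1\rangle\big),\qquad p=\frac{1-e^{-2\mu/m}}2\le\frac\mu m .
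\end{align}

\begin{theorem}\label{thm:quantum}
Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, and let $n$ be large.
\begin{enumerate}
\item[(a)] For a constant $\mu$ and some code of length $O(n)$, the noiseless coherent-state protocol computes $EQ_n$ with error $\epsilon$ and is $(k,\delta)$-secure for some $k=O(\log n)$.
\item[(b)] Some quantum protocol for $EQ_n$ with error $\epsilon$ has both $IL(\Pi)=O(\log n)$ and $IL_k(\Pi)=O((\log n)/n)$ for some $k=O(\log n)$.
\item[(c)] Every quantum protocol for $EQ_n$ with error $\epsilon$ has $k+IL_k(\Pi)=\Omega(\log n)$ for all $k\le n$.
\end{enumerate}
\end{theorem}

For an integer $t\ge2\mu$, let $J$ be the projector onto the basis strings of weight at most $t$. Its rank $R$ is at most $(m+1)^t$. The number $\tau=1-\langle\psi_\sigma|J|\psi_\sigma\rangle$ does not depend on $\sigma$, and $\tau\le\mu/t\le1/2$ by Markov's inequality. The truncated state $\rho_\sigma=J|\psi_\sigma\rangle\langle\psi_\sigma|J/(1-\tau)$ is at distance $\sqrt\tau$ from the original message.

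\begin{lemma}\label{lem:code}
Fix $\mu$ and $t$. For $n\ge2$ and $0<\eta<1$ there are a code $x\mapsto\sigma(x)$ of length $m=O(n/\eta^2)$ and relative distance at least $1/4$, a state $\bar\rho$, and $k=O(\log(n/\eta))$, such that $\|\sum_x\nu(x)\rho_{\sigma(x)}-\bar\rho\|\le4\eta$ for every $k$-source $\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(a) and (b)]
Choose $\mu$ with $e^{-\mu/2}=\epsilon/2$, and a constant $t$ with $\sqrt{\mu/t}\le\min(\epsilon/4,\delta/2)$. For (a), take $\eta=\delta/8$. On any $k$-source, the untruncated message is within $4\eta+\sqrt\tau\le\delta$ of $\bar\rho$.

For (b), take $\eta=1/n$ and send the truncated states. The error is at most $\epsilon/2+2\sqrt\tau\le\epsilon$, and $IL(\Pi)\le2\log R=O(\log n)$. The messages on any two $k$-sources are within distance $8/n$. By the Fannes--Audenaert inequality~\cite{Aud07}, their entropies differ by at most $(8/n)\log R+h(8/n)=O((\log n)/n)$, where $h$ is the binary entropy. Mixtures of $k$-sources are $k$-sources, so this bounds $I(W;M_A)$ and $I(W;M_B)$. The messages are independent given $W$, so $I(W;M_AM_B)$ is at most the sum of these two terms.
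\end{proof}

Part (c) is proved in Appendix~\ref{app:quantum}.

\section{Conclusion}

For small constant error and security parameters, a classical SMP protocol for equality can conceal all attributes only if they leave more than half of the input unpredictable. Quantum fingerprints need only a logarithmic amount of min-entropy, and can keep the information leakage logarithmic at the same time. The classical threshold is now known for every function up to an additive constant, and we have no such characterization for two quantum players. We have also not determined the exact value of $IL_k(EQ_n,\epsilon)$ when $k$ is a constant fraction of $n$ below the threshold. For an experiment, two further steps are needed: an explicit code in Lemma~\ref{lem:code}, and an analysis that includes dark counts.

\appendix

\section{Proofs of Lemmata on Attribute Leakage}

We repeatedly use the following identity. If $M$ has distribution or state $P_w$ given $W=w$, then for any $\bar P$,
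\begin{align}\label{eq:golden}
\bE_w D(P_w\|\bar P)=I(W;M)+D(\bE_wP_w\|\bar P).
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Let $\bar P,\bar Q$ attain $C_k(P),C_k(Q)$.

(a) Applying~\eqref{eq:golden} with $\bar P\otimes\bar Q$ gives $IL_k(\Pi)\le C_k(P)+C_k(Q)$. By convexity, $C_k(P)=\min_{\bar P}\max_SD(P_S\|\bar P)$, where $S$ ranges over sets of size $2^k$. This is the divergence radius of the channel $S\mapsto P_S$, which equals the maximum of $I(S;M_A)$ over distributions of $S$, also for quantum outputs~\cite{SW01}. The same holds for $T\mapsto Q_T$. Draw $S$ and $T$ independently from maximizing distributions, let $W=(S,T)$, and let the inputs be uniform on $S\times T$. This gives the reverse inequality.

(b) This is Pinsker's inequality, $\|P_\nu-\bar P\|^2\le\frac{\ln2}2D(P_\nu\|\bar P)$.

(c) If $|S|=2^k$, then~\eqref{eq:golden} gives $\bE_{x\in S}D(P_x\|\bar P)\le k+C_k(P)$. Hence the bound cannot fail at every point of such a set.
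\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $X,X'$ be independent samples of $\nu$. By Jensen's inequality,
\begin{align*}
2^{D(P_\nu\|U)}\le\sum_m\frac{P_\nu(m)^2}{U(m)}=N\Pr[h_u(X)=h_u(X')]\le N2^{-k}+\lambda .
\end{align*}
\end{proof}

\section{Proofs for the Security Threshold}\label{app:all}

\subsection{Disjoint sets of columns (Lemma~\ref{lem:key})}

\begin{proof}
Let $T_1,\dots,T_L$ be the given sets, with $L=2^{k_B}$, and let $S_j$ be a set of $2^{k_A}$ neighbours of $T_j$. Let $\varphi(m,Q)$ be the probability of an output in $Z'$ when Alice's message is $m$ and Bob's has distribution or state $Q$. Define
\begin{align*}
g_j(m)=\max_{y\in T_j}\varphi(m,Q_y)\in[0,1].
\end{align*}
For each $x\in S_j$ there is $y\in T_j$ with $f(x,y)\in Z'$, so $\bE_{m\sim P_x}g_j(m)\ge1-\epsilon$. Averaging over $S_j$ and using Alice's security gives $\bE_{m\sim\bar P}\,g_j(m)\ge1-\epsilon-\delta$.

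Now fix $m$, and pick a maximizing $y$ in each $T_j$. The sets are disjoint, so these choices form a set $T(m)$ of size $L$. By Bob's security,
\begin{align*}
\varphi(m,\bar Q)\ge\varphi(m,Q_{T(m)})-\delta=\frac1L\sum_{j=1}^Lg_j(m)-\delta .
\end{align*}
Taking the expectation over $m\sim\bar P$ proves the lemma.
\end{proof}

\subsection{Greedy construction (Lemma~\ref{lem:greedy})}

\begin{proof}
We build the sets one after another. While the current set has fewer than $K$ neighbours, we add to it an unused nonempty column with more than half of its entries in rows that are not yet neighbours of the set. The number of entries in the current set is then at most twice its number of neighbours. So an unfinished set has fewer than $2K$ entries, and a finished set has fewer than $3K$.

We check that a suitable column exists as long as fewer than $L$ sets are finished. The unused columns contain more than $5KL-3KL=2KL$ entries. The neighbours of the current set contain fewer than $KL$ entries. Thus more than half of the entries of unused columns lie in other rows, and the same is true of at least one unused column.
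\end{proof}

\subsection{General functions (Theorem~\ref{thm:all})}

\begin{proof}
(a) By symmetry we may assume that Alice is classical. Put $K=2^{k_A}$ and $L=2^{k_B}$, and order $Z$ linearly. A median of a distribution on $Z$ is a value such that the smaller values and the larger values each have total probability at most $1/2$. Let $z$, $z_x$ and $z'_y$ be medians of the referee's output on $\bar P\otimes\bar Q$, $P_x\otimes\bar Q$ and $\bar P\otimes Q_y$, respectively.

Suppose that row $x$ has a set $T$ of $L$ entries smaller than $z_x$. The output on $P_x\otimes Q_T$ is then smaller than $z_x$ with probability at least $1-\epsilon$. On $P_x\otimes\bar Q$ this probability is at least $1-\epsilon-\delta>1/2$, a contradiction. The same applies to larger entries. Hence row $x$ has fewer than $2L$ defined entries different from $z_x$. Likewise, column $y$ has fewer than $2K$ defined entries different from $z'_y$.

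Next let $Z'$ be either the set of values below $z$ or the set of values above $z$, and let $F=f^{-1}(Z')$. On $\bar P\otimes\bar Q$ the output lies in $Z'$ with probability at most $1/2$. Call a row heavy if it has at least $L$ entries of $F$, and a column heavy if it has at least $K$. For a heavy row $x$, the output on $P_x\otimes\bar Q$ lies in $Z'$ with probability at least $1-\epsilon-\delta$. Averaging over $K$ heavy rows would give probability at least $1-\epsilon-2\delta>1/2$ on $\bar P\otimes\bar Q$. So there are fewer than $K$ heavy rows and, in the same way, fewer than $L$ heavy columns.

Let $X_0$ and $Y_0$ consist of the rows and columns that are heavy for either choice of $Z'$, so that $|X_0|<2K$ and $|Y_0|<2L$. On $(X\setminus X_0)\times(Y\setminus Y_0)$, each of the two sets $F$ satisfies the row and column bounds of Lemma~\ref{lem:greedy}. It has fewer than $5KL$ entries there, since otherwise Lemmata~\ref{lem:greedy} and~\ref{lem:key} would give a probability above $1/2$ on $\bar P\otimes\bar Q$.

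Let $E$ consist of these two restricted sets, the rectangle $X_0\times Y_0$, the defined entries of each row $x\in X_0$ that differ from $z_x$, and the defined entries of each column $y\in Y_0$ that differ from $z'_y$. Then condition (ii) holds, and $|E|<(10+4+4+4)KL<25KL$. Each column has fewer than $2K$ entries of $E$ in the rows of $X_0$, and fewer than $2K$ in the other rows. Similarly, each row has fewer than $4L$ entries of $E$. Thus $f$ is $(5K,5L)$-sparse.

(b) The referee applies the first rule that is available.
\begin{enumerate}
\item If a pair in $E$ is consistent with both hashes, he outputs the value of $f$ on it (anything, if this is undefined).
\item If a row in $X_0$ is consistent with Alice's hash, he outputs the constant of that row.
\item If a column in $Y_0$ is consistent with Bob's hash, he outputs the constant of that column.
\item He outputs the constant of $(X\setminus X_0)\times(Y\setminus Y_0)$.
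\end{enumerate}
He is correct unless a pair, row or column other than the true one is consistent. Among the wrong pairs in $E$, at most $s$ share the true column and at most $t$ share the true row. The error is therefore at most
\begin{align*}
\big(st\,2^{-a-b}+s2^{-a}+t2^{-b}\big)+s2^{-a}+t2^{-b}\le\frac{\eta^2}{25}+\frac{4\eta}5\le\eta .
\end{align*}
Security follows from Lemma~\ref{lem:hash} and Pinsker's inequality.
\end{proof}

\section{Proofs for Leakage Below the Threshold}

\subsection{Lower bound (Lemma~\ref{lem:sample})}

\begin{proof}
Put $\alpha=C_{k'}(P)$ and $\beta=C_k(Q)$, attained by $\bar P$ and $\bar Q$. We may assume that $n':=n-k-2\log n-1$ is positive. By Lemma~\ref{lem:radius}(c), there is a set $G$ of at least $2^{n-1}$ strings on which $D(P_x\|\bar P)\le k'+\alpha$ and $D(Q_x\|\bar Q)\le k+\beta$.

We first truncate Alice's message. Fix $x\in G$ and consider $\log(P_x(m)/\bar P(m))$ for $m\sim P_x$. Its negative part has mean at most $\max_{0<u\le1}u\log(1/u)<1$, so its positive part has mean at most $k'+\alpha+1$. By Markov's inequality, it is at most $(k'+\alpha+1)/(1-\gamma)$ with probability at least $\gamma$. Let $P'_x$ be $P_x$ conditioned on this event. Then
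\begin{align*}
P'_x\le P_x/\gamma,\qquad P'_x\le2^\ell\bar P,\qquad\text{where }\ell=\frac{k'+\alpha+1}{1-\gamma}+\log\frac1\gamma .
\end{align*}
With $P'$ in place of $P$, the error on $G\times G$ is at most $\epsilon/\gamma$.

Let $t=\lfloor n'/\ell\rfloor$ and let $X$ be uniform on $G$. Given $X$, draw $A_1,\dots,A_t$ from $P'_X$ and $B$ from $Q_X$, all independently. For $0\le i\le t$, call a possible value $w$ of $(A_1,\dots,A_i)$ regular if its probability is at least $\bar P^{\otimes i}(w)/n$. For each $i$, the irregular values have total probability at most $1/n$. For regular $w$, Bayes' rule shows that the posterior $\nu_w$ of $X$ satisfies
\begin{align*}
\nu_w(x)\le\frac{n\,2^{i\ell}}{|G|}\le\frac{2^{-k}}n .
\end{align*}
So $D(Q_{\nu_w}\|\bar Q)\le\beta$ for regular $w$. For any $w$, this divergence is at most $k+\beta$ by convexity. By~\eqref{eq:golden},
\begin{align}\label{eq:up}
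I(A_1\dots A_t;B)\le\beta+k/n\le\beta+1 .
\end{align}

Now condition on a regular value $w$ of $(A_1,\dots,A_i)$, with $i<t$. The referee accepts the joint distribution of $(A_{i+1},B)$ with probability at least $1-\epsilon'$. The product of its marginals is the distribution of the messages on two independent samples of $\nu_w$. These samples coincide with probability at most $1/n$, so he accepts the product with probability at most $\epsilon'$. By data processing, the conditional mutual information of $A_{i+1}$ and $B$ is at least the binary relative entropy between $1-\epsilon'$ and $\epsilon'$, which is $d$. The chain rule gives $I(A_1\dots A_t;B)\ge(1-1/n)\,dt$.

Combining this with~\eqref{eq:up}, we get $\beta+c\ge\beta+1+d\ge(1-1/n)\,d\,n'/\ell$. The lemma follows because $(1-\gamma)\ell\le k'+\alpha+c$.
\end{proof}

\subsection{Upper bound (Lemma~\ref{lem:rank})}

\begin{proof}
Let $q=2^r$ and $\alpha=\Lambda_k(nr)/2$, so that $\alpha(k+\alpha)=nr$. Put $j=\lfloor\alpha/r\rfloor$ and $s=\lfloor(k+\alpha)/r\rfloor+1$. Then $j<s$ and $rs(j+1)\ge n$. We can therefore assign to the inputs distinct polynomials $\sum_{i=0}^jc_iu^{q^i}$ with coefficients in $\F_{q^s}$. Each defines an $\F_q$-linear map of $\F_{q^s}$. Let $G_x$ be the $s\times s$ matrix over $\F_q$ of the map assigned to $x$. For $x\ne y$, the difference of the polynomials has at most $q^j$ roots. So $G_x-G_y$ and its transpose both have kernels of size at most $q^j$.

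Alice sends $(u,G_xu)$ and Bob sends $(v,v^{\mathsf T}G_y)$, for independent uniform $u,v\in\F_q^s$. The referee accepts if $v^{\mathsf T}G_xu=v^{\mathsf T}G_yu$. He always accepts if $x=y$, and otherwise does so with probability at most $q^{j-s}+1/q\le2/q\le\epsilon$.

Lemma~\ref{lem:hash} applies to both messages, with range size $q^s$ and $\lambda=q^j$. Hence
\begin{align*}
IL_k(\Pi)\le2\log(q^j+q^s2^{-k})\le2\log(2^\alpha+2^{\alpha+r})\le2\alpha+2r+2 .
\end{align*}
\end{proof}

\section{Proofs for Quantum Protocols}\label{app:quantum}

\subsection{Random codes (Lemma~\ref{lem:code})}

The proof combines concentration with a net, in the manner of Refs.~\cite{HLSW04,GI13}.

\begin{proof}
We use the following inequality~\cite[Theorem 5.3]{BLM13}. Let $\sigma^{(i)}$ be $\sigma$ with its $i$th sign flipped. If $g:\{\pm1\}^m\to\mathbb R$ satisfies $\sum_i(g(\sigma^{(i)})-g(\sigma))^2\le v$ for all $\sigma$, then $\Pr[g>\bE g+\eta]\le e^{-\eta^2/v}$ for uniform $\sigma$.

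Let $0\le M\le I$ and $g(\sigma)=\langle\psi_\sigma|M|\psi_\sigma\rangle$. Write $|\psi_{\sigma^{(i)}}\rangle=(1-2p)|\psi_\sigma\rangle+s|\chi_i\rangle$. Here $s^2=4p(1-p)\le4\mu/m$, and $\chi_i$ is $\psi_\sigma$ with the $i$th qubit replaced by an orthogonal state. Then
\begin{align*}
g(\sigma^{(i)})-g(\sigma)=s^2\big(\langle\chi_i|M|\chi_i\rangle-g(\sigma)\big)+2(1-2p)s\,\mathrm{Re}\langle\chi_i|M|\psi_\sigma\rangle .
\end{align*}
The $\chi_i$ are orthonormal, so $\sum_i|\langle\chi_i|M|\psi_\sigma\rangle|^2\le1$. The vector of differences thus has Euclidean norm at most $s^2\sqrt m+2s$, and we may take $v=16(\mu+\sqrt\mu)^2/m$.

Let $\bar\rho=\bE_\sigma\rho_\sigma$. If $0\le M\le J$, then $\tr M\rho_\sigma=g(\sigma)/(1-\tau)$, with $\tau\le1/2$. Hence
\begin{align}\label{eq:conc}
\Pr_\sigma[\tr M(\rho_\sigma-\bar\rho)>\eta]\le e^{-\eta^2/(4v)}\le2^{-2n}
\end{align}
for a suitable $m=O(n/\eta^2)$. We also take $m$ large enough that $2^{2n}e^{-m/8}\le1/4$.

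Choose the codewords independently and uniformly. By Hoeffding's inequality, the relative distance is at least $1/4$, except with probability at most $1/4$. The operators $0\le M\le J$ lie in the unit ball of a real normed space of dimension $R^2$, so they have an $\eta$-net $\mathcal N$ in operator norm of size at most $(3/\eta)^{R^2}$. Call $x$ bad for $M$ if $\sigma(x)$ satisfies the event in~\eqref{eq:conc}, and put $b=\lceil R^2\log(3/\eta)\rceil+2$. The probability that some $M\in\mathcal N$ has $b$ bad inputs is at most $|\mathcal N|\,2^{nb}2^{-2nb}\le1/4$. Fix a code for which neither failure occurs.

Let $k=\lceil\log(b/\eta)\rceil=O(\log(n/\eta))$, let $\nu$ be a $k$-source, and put $\rho_\nu=\sum_x\nu(x)\rho_{\sigma(x)}$. For $M\in\mathcal N$ we have $\tr M(\rho_\nu-\bar\rho)\le\eta+b2^{-k}\le2\eta$. Passing to an arbitrary $0\le M\le J$ adds at most $2\eta$. Both states are supported on the range of $J$, so their distance is at most $4\eta$.
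\end{proof}

\subsection{Logarithmic lower bound (Theorem~\ref{thm:quantum}(c))}

\begin{proof}
We use the substate theorem~\cite{JRS09}: for each $\eta>0$ there is a constant $c_\eta$ such that, for all states $\rho,\omega$ with $D(\rho\|\omega)$ finite, some state $\rho'$ satisfies $\|\rho-\rho'\|\le\eta$ and $\rho'\le2^{c_\eta(D(\rho\|\omega)+1)}\omega$.

We may assume that $k\le n-2$. Put $\kappa=1-2\epsilon$, and let $\bar P,\bar Q$ attain $C_k(P),C_k(Q)$. By Lemma~\ref{lem:radius} and the substate theorem, for at least $2^{n-1}$ strings $x$ there are states $P'_x\le K\bar P$ and $Q'_x\le K\bar Q$ within $\kappa/8$ of $P_x$ and $Q_x$, where $\log K=O(k+IL_k(\Pi)+1)$. With these states, the acceptance probability of any equal pair exceeds that of any unequal pair by at least $\kappa/2$.

Taking inverses on supports, set $u_x=\bar P^{-1/4}P'_x\bar P^{-1/4}$ and $v_y=\bar Q^{-1/4}Q'_y\bar Q^{-1/4}$. Since $0\le u_x\le K\bar P^{1/2}$, the Hilbert--Schmidt norm of $u_x$ is at most $K$, and the same holds for $v_y$. Let $M$ be the accepting operator, $\omega=\bar P\otimes\bar Q$ and $\widetilde M=\omega^{1/4}M\omega^{1/4}$. The acceptance probability is $\tr\,\widetilde M(u_x\otimes v_y)$. As $0\le\widetilde M\le\omega^{1/2}$, this is a real bilinear form on Hermitian matrices whose squared singular values sum to at most $1$.

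Discard the singular values below $\kappa/(8K^2)$. This changes each acceptance probability by at most $\kappa/8$, and leaves a form of rank $r\le64K^4/\kappa^2$. The projections of the $u_x$ onto the remaining $r$ singular directions have norm at most $K$. Evaluating the form on $(u_x-u_{x'},v_x)$ shows that they are pairwise at distance at least $\kappa/(4K)$. Comparing volumes gives $2^{n-1}\le(1+8K^2/\kappa)^r$, and so $\log K=\Omega(\log n)$.
\end{proof}

\begin{thebibliography}{ABMRS13}

\bibitem[ABMRS13]{ABMRS13} M.~Abadi, D.~Boneh, I.~Mironov, A.~Raghunathan and G.~Segev. Message-locked encryption for lock-dependent messages. In \emph{CRYPTO}, 2013.

\bibitem[AL14]{AL14} J.~M. Arrazola and N.~L\"utkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. \emph{Phys. Rev. A} 89:062305, 2014.

\bibitem[Amb96]{Amb96} A.~Ambainis. Communication complexity in a 3-computer model. \emph{Algorithmica} 16, 1996.

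\bibitem[AT16]{AT16} J.~M. Arrazola and D.~Touchette. Quantum advantage on information leakage for equality. arXiv:1607.07516.

\bibitem[Aud07]{Aud07} K.~Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A} 40, 2007.

\bibitem[BCWW01]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous and R.~de Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.} 87:167902, 2001.

\bibitem[BGK15]{BGK15} R.~Bottesch, D.~Gavinsky and H.~Klauck. Equality, revisited. arXiv:1511.01211.

\bibitem[BK97]{BK97} L.~Babai and P.~Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. In \emph{CCC}, 1997.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CMR98]{CMR98} R.~Canetti, D.~Micciancio and O.~Reingold. Perfectly one-way probabilistic hash functions. In \emph{STOC}, 1998.

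\bibitem[CSWY01]{CSWY01} A.~Chakrabarti, Y.~Shi, A.~Wirth and A.~Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In \emph{FOCS}, 2001.

\bibitem[Del78]{Del78} P.~Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{J. Combin. Theory A} 25, 1978.

\bibitem[Des09]{Des09} S.~P. Desrosiers. Entropic security in quantum cryptography. \emph{Quantum Inf. Process.} 8, 2009.

\bibitem[DS05]{DS05} Y.~Dodis and A.~Smith. Entropic security and the encryption of high entropy messages. In \emph{TCC}, 2005.

\bibitem[Gab85]{Gab85} E.~M. Gabidulin. Theory of codes with maximum rank distance. \emph{Probl. Inf. Transm.} 21, 1985.

\bibitem[GI13]{GI13} D.~Gavinsky and T.~Ito. Quantum fingerprints that keep secrets. \emph{Quantum Inf. Comput.} 13, 2013. arXiv:1010.5342.

\bibitem[HLSW04]{HLSW04} P.~Hayden, D.~Leung, P.~Shor and A.~Winter. Randomizing quantum states: constructions and applications. \emph{Commun. Math. Phys.} 250, 2004.

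\bibitem[ILL89]{ILL89} R.~Impagliazzo, L.~Levin and M.~Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.

\bibitem[JRS09]{JRS09} R.~Jain, J.~Radhakrishnan and P.~Sen. A property of quantum relative entropy with an application to privacy in quantum communication. \emph{J. ACM} 56, 2009.

\bibitem[Kam26]{Kam26} C.-F. Kam. Conjecture-free quantum energy advantage in comparing distant data. arXiv:2612.43696.

\bibitem[LL18]{LL18} B.~Lovitz and N.~L\"utkenhaus. Families of quantum fingerprinting protocols. \emph{Phys. Rev. A} 97, 2018. arXiv:1712.02895.

\bibitem[MR15]{MR15} A.~Mandal and A.~Roy. Relational hash: probabilistic hash for verifying relations, secure against forgery and more. In \emph{CRYPTO}, 2015.

\bibitem[NS96]{NS96} I.~Newman and M.~Szegedy. Public vs.\ private coin flips in one round communication games. In \emph{STOC}, 1996.

\bibitem[RW02]{RW02} A.~Russell and H.~Wang. How to fool an unbounded adversary with a short key. In \emph{EUROCRYPT}, 2002.

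\bibitem[SW73]{SW73} D.~Slepian and J.~Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory} 19, 1973.

\bibitem[SW01]{SW01} B.~Schumacher and M.~Westmoreland. Optimal signal ensembles. \emph{Phys. Rev. A} 63:022308, 2001.

\end{thebibliography}

\end{document}
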